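\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\B}{\mathbb B}
\newcommand{\X}{\mathcal X}
\newcommand{\I}{\mathcal I}
\newcommand{\LL}{\mathcal L}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Minimax optimality for gradient-free minimization of a derivative revealed after the queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learner makes $T$ sequential noisy queries of a $\beta$-H\"older function on $[0,1]^d$, $d\ge2$. Only afterwards is it told which linear combination of the $k$-th order partial derivatives to minimize. We show that the minimax simple regret is of order $(\lambda_T/T)^{(\beta-k)/(2\beta+d)}$, where $\lambda_T=1$ if $k=1$ or $\beta<k+2$, and $\lambda_T=\log\log T$ otherwise. The classification is complete for $d\ge5$. In lower dimensions, the lower bound with $\log\log T$ is missing for seven pairs $(d,k)$. For comparison, $\lambda_T=1$ if the combination is known in advance, and $\lambda_T=\log T$ if all combinations must be minimized simultaneously. The threshold comes from a bound on the number of places at which a H\"older map can contribute extreme points to the convex hull of its range.
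\end{abstract}

\section{Introduction}

At times $t=1,\dots,T$, a learner selects $X_t\in[0,1]^d$ using the past data and observes
\[
Y_t=f(X_t)+\xi_t,
\]
where $f$ is an unknown $\beta$-H\"older function and $\xi_t$ is noise. Fix an integer $1\le k<\beta$, and let $G_f=(f^{(\alpha)})_{\|\alpha\|_1=k}$ be the vector of the $m=\binom{d+k-1}{k}$ derivatives of order $k$. After the last query, the learner receives a vector $v$ in the unit ball $\B_m$. It returns a point $\hat z(v)$ and suffers the simple regret
\[
r_f(v)=v\cdot G_f(\hat z(v))-\min_{x\in[0,1]^d}v\cdot G_f(x).
\]
For $k=1$, the task is to minimize the slope of $f$ in a direction that was unknown during the experiment. We write $s=\beta-k$ and $\kappa=s/(2\beta+d)$.

Paquier, Tsybakov, Portier and Kalan \cite{PTPK} study one prescribed partial derivative. They attain the regret $(\log T/T)^\kappa$ by minimizing a local polynomial estimator under an i.i.d.\ design. This design does not involve $v$, so one data set serves every derivative. Their Theorem 3 states that no sequential strategy has a better rate, but this statement is not correct.\footnote{The proof bounds $\sum_j\E_{f_j}[f_j^2(X_t)]$ by $\max_j\|f_j\|_\infty^2$, for functions $f_j$ with disjoint supports. This is valid if the law of $X_t$ does not depend on $j$, as for passive designs. It fails for sequential ones. Theorem \ref{th:free} below gives a faster rate.} For $k=0$, $d=1$, $\beta\le1$, a bound without the logarithm is in \cite[Proposition 1]{Hadiji}. More generally, the logarithm can be removed by eliminating regions that look bad for the given objective, as in finite-armed bandits \cite{EMM}. Elimination uses $v$, and a region that is bad for one $v$ can be optimal for another. We therefore ask whether a design can beat the passive rate and still serve every derivative.

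We know of no earlier work on this question. The results for H\"older functions in \cite{WBS,LWS}, and those for derivatives under strong convexity in \cite{ALT}, concern an objective known in advance. Objectives revealed after exploration appear in task-agnostic and preference-free reinforcement learning \cite{ZMS,WBY}. There the models are finite and the bounds are sharp up to logarithmic factors, which are the quantities at issue here. A cost logarithmic in the number of simultaneous tasks is shown in \cite{ZMS}.

Our results are the following.
\begin{itemize}
\item Two rounds of queries, made without knowing $v$, always achieve $(\log\log T/T)^\kappa$.
\item If $k=1$ or $\beta<k+2$, the minimax rate is $T^{-\kappa}$, as if $v$ were known. In particular, not knowing the direction of a first derivative is free for every smoothness and dimension.
\item If $k\ge2$ and $\beta\ge k+2$, the minimax rate is $(\log\log T/T)^\kappa$, except possibly for seven pairs $(d,k)$ with $d\le4$.
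\item For the loss $\sup_v r_f(v)$, the minimax rate is always $(\log T/T)^\kappa$. For this loss, the passive design of \cite{PTPK} is thus rate-optimal among all sequential strategies.
\end{itemize}

Section \ref{sec:def} fixes the notation. Section \ref{sec:up} gives the general upper bound, Section \ref{sec:free} removes the iterated logarithm, and Section \ref{sec:low} states the lower bounds. The proofs are in the appendices.

\section{Definitions and notation}\label{sec:def}

We use $|\cdot|$ for Euclidean norms and cardinalities, and $e_1,\dots,e_d$ for the canonical basis. Let $\ell$ be the largest integer strictly below $\beta$.

\begin{Definition}[H\"older class, as in \cite{PTPK}]
$\Sigma(\beta,L)$ consists of the $f\in C^\ell([0,1]^d)$ with
\[
\max_{\|\gamma\|_1\le\ell}\|f^{(\gamma)}\|_\infty+\max_{\|\gamma\|_1=\ell}\ \sup_{x\ne y}\frac{|f^{(\gamma)}(x)-f^{(\gamma)}(y)|}{|x-y|^{\beta-\ell}}\le L.
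\]
\end{Definition}

Throughout, $d\ge2$, and the $\xi_t$ are i.i.d.\ $\mathcal N(0,\sigma^2)$, independent of the learner's randomization. The upper bounds only use that they are i.i.d.\ and $\sigma$-sub-Gaussian. The parameters $d,k,\beta,L,\sigma$ are known. Positive constants $c,C$ depend only on these parameters and may change between occurrences. All statements are for $T$ larger than such a constant.

A procedure consists of a possibly randomized sequential strategy, which does not depend on $v$, and a measurable rule $\hat z(v)$. With infima over procedures and suprema over $f\in\Sigma(\beta,L)$ and $v\in\B_m$, set
\[
R_T^{\rm known}=\sup_v\inf\sup_f\E_f\,r_f(v),\quad
R_T^{\rm late}=\inf\sup_{f,v}\E_f\,r_f(v),\quad
R_T^{\rm all}=\inf\sup_f\E_f\sup_v r_f(v).
\]
Clearly $R_T^{\rm known}\le R_T^{\rm late}\le R_T^{\rm all}$. Our main object is $R_T^{\rm late}$.

\section{Upper bound}\label{sec:up}

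\subsection{Local polynomial measurements}

Divide $[0,1]^d$ into $N=h^{-d}$ closed cubes $Q_i$ of side $h$, called cells. Place a regular tensor grid of $(\ell+1)^d$ nodes in each cell. A \emph{measurement of size $p$} of a cell makes $p\lceil C_0h^{-2\beta}\rceil$ queries at each node. It interpolates the averages by a polynomial of degree at most $\ell$ in each variable, and returns the vector $\hat G$ of its derivatives of order $k$.

\begin{Lemma}\label{lem:meas}
Let $C_0$ be large enough and put $\eps=C_0Lh^s$. For $f\in\Sigma(\beta,L)$, a measurement of size $p$ of $Q_i$ satisfies $\sup_{Q_i}|\hat G-G_f|\le\eps(1+\zeta)$. Here $\zeta\ge0$ depends only on the noise in this measurement, and $\E e^{p\zeta^2}\le2$.
\end{Lemma}

Each algorithm below uses measurements of total size at most $C\lambda N$, with $\lambda\in\{1,\log\log T,\log T\}$. It therefore makes at most $C\lambda h^{-2\beta-d}$ queries. We take for $1/h$ the largest integer for which this bound is at most $T$. Then
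\begin{equation}\label{eq:eps}
\eps\asymp(\lambda/T)^\kappa,\qquad T^c\le N\le T.
\end{equation}

Let $\mu_i(v)=\min_{Q_i}v\cdot G_f$, and for a measurement of $Q_i$ let $\hat\mu_i(v)=\min_{Q_i}v\cdot\hat G$. To \emph{select from a list} of measurements means to take the one with the smallest $\hat\mu_i(v)$ and return a point attaining this minimum. The regret of a given point is $2\sqrt mL$-Lipschitz in $v$. Hence it suffices to treat $v$ in an $\eps$-net $V$ of $\B_m$, with $|V|\le T^m$.

Put $q=\lceil3\log T\rceil$ and $g=mq^2$. A measurement of size at least $q$ is called \emph{precise}. Both algorithms start with a \emph{pilot}: draw $q$ independent groups of $\lceil N/q^2\rceil$ i.i.d.\ uniform cells, and make one measurement of size $q$ of every cell that meets a drawn cell. The total size is at most $CN$. Let $b(v)$ be the smallest $\hat\mu_i(v)$ in the pilot.

\subsection{Upper bound for the regret}

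\paragraph{Algorithm 1.} Put $p=\lceil\log(16q)\rceil$.
\begin{enumerate}
\item Run the pilot. Measure every cell with size $p$, and use these measurements to form the sets $\mathcal C(v)=\{i:\hat\mu_i(v)<b(v)-4\eps\}$, $v\in V$.
\item Start from $U=\emptyset$. While some $v\in V$ has $|\mathcal C(v)\setminus U|>2g$, add $\mathcal C(v)$ to $U$. If finally $|U|>N/q$, give up and return arbitrary points.
\item Measure the cells of $U$ with size $q$, and all other cells afresh with size $p$.
\item Given $v$, select from the pilot and the Step 3 measurements of $\mathcal C(v)$.
\end{enumerate}

\begin{Theorem}[General upper bound]\label{th:up}
Algorithm 1 gives $R_T^{\rm late}\le C(\log\log T/T)^\kappa$. Moreover, $R_T^{\rm all}\le C(\log T/T)^\kappa$.
\end{Theorem}

The second bound also follows from \cite[Proposition 1]{PTPK}. The first rests on the fact that few cells truly beat the pilot for any given $v$. A long list $\mathcal C(v)$ therefore consists mostly of badly measured cells. These cells are rare, and they are the same for all $v$. So Step 2 shortens all the lists at a small total cost.

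\section{Removing the iterated logarithm}\label{sec:free}

\paragraph{Algorithm 2.}
\begin{enumerate}
\item Run the pilot.
\item Measure each cell with sizes $1,2,4,\dots$, up to the first size that is at least $q$. Discard the cell as soon as a measurement has $\hat\mu_i(v)\ge b(v)-5\eps$ for all $v\in V$. Give up if the total size of this step would exceed $9N$.
\item Given $v$, select from the pilot and the last measurements of the surviving cells.
\end{enumerate}

This algorithm works if few cells are indispensable. Let $\mu_j^+(v)$ be the minimum of $\mu_i(v)$ over the cells $Q_i$ that meet $Q_j$.

\begin{Definition}\label{def:exp}
A family $\mathcal F$ of cells is exposed if for every $i\in\mathcal F$ there is $v\in V$ such that
(a) $\mu_i(v)<\mu_j^+(v)-\eps$ for all $j\in\mathcal F\setminus\{i\}$, and
(b) fewer than $g$ of the $N$ cells have $\mu_j(v)<\mu_i(v)$.
\end{Definition}

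\begin{Proposition}\label{prop:alg}
Let $f\in\Sigma(\beta,L)$, and let $V\subset\B_m$ be any set with $|V|\le T^m$. If every exposed family has at most $N/(2q^3)$ cells, then Algorithm 2 satisfies $\E_f\,r_f(v)\le C\eps$ for all $v\in V$.
\end{Proposition}

\begin{Proposition}[Exposed families are small]\label{prop:geo}
Suppose that $s<2$ or $k=1$. For all $f\in\Sigma(\beta,L)$ and $V\subset\B_m$, every exposed family has at most $N/(2q^3)$ cells.
\end{Proposition}

If $V$ is a singleton, an exposed family has at most one cell. The two propositions and \eqref{eq:eps}, with $\lambda=1$, thus give the next theorem.

\begin{Theorem}\label{th:free}
We always have $R_T^{\rm known}\le CT^{-\kappa}$. If $k=1$ or $\beta<k+2$, then also $R_T^{\rm late}\le CT^{-\kappa}$.
\end{Theorem}

Proposition \ref{prop:geo} is the main geometric step. Dudley's argument for approximating convex bodies \cite{Dudley} bounds the size of an exposed family by $C\eps^{-(m-1)/2}$, which suffices only when $s(m-1)<2d$. Our proof also uses the regularity of $G_f$ between cells.

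\section{Lower bound}\label{sec:low}

\begin{Theorem}[Lower bounds for sequential strategies]\label{th:low}\leavevmode
\begin{enumerate}
\item[(i)] $R_T^{\rm known}\ge cT^{-\kappa}$.
\item[(ii)] $R_T^{\rm late}\ge c(\log\log T/T)^\kappa$ if $k\ge2$, $\beta\ge k+2$ and
\[
(d,k)\notin\{(2,2),(2,3),(2,4),(2,5),(2,6),(3,2),(4,2)\}.
\]
\item[(iii)] $R_T^{\rm all}\ge c(\log T/T)^\kappa$.
\end{enumerate}
\end{Theorem}

For (ii), we build a function for which many objectives have about $\sqrt{\log T}$ tied minimizers, placed along an arithmetic progression. We add a bump at one of them, and decoy bumps in about half of the cells outside the progression. Until $v$ is revealed, the relevant bump looks like a decoy.

For the seven excluded pairs and $\beta\ge k+2$, we only prove that $R_T^{\rm late}$ lies between $cT^{-\kappa}$ and $C(\log\log T/T)^\kappa$.

Our bounds on $R_T^{\rm late}$, multiplied by $T$, also hold for the cumulative regret of recommendations $\hat z_1(v),\dots,\hat z_T(v)$ considered in \cite{PTPK}, with queries that do not depend on $v$. For the upper bounds, restart at powers of two and use the last completed run. The lower bounds use priors that do not depend on the procedure, so they apply to every $\hat z_t$ and can be summed.

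\appendix

\section{Proof of the upper bounds}

{\it Proof of Lemma \ref{lem:meas}.}
The linear map from node values to $\hat G$ has norm at most $Ch^{-k}$ for the sup-norms. It is exact on the Taylor polynomial of $f$ of degree $\ell$ at a point of the cell. On the cell, the Taylor remainder is at most $CLh^\beta$, and its derivatives of order $k$ are at most $CLh^s$. The error is thus at most $CLh^s+Ch^{-k}\max|\bar\xi|$, where $\bar\xi$ ranges over the noise averages at the nodes. Take $\zeta=Ch^{-k}\max|\bar\xi|/\eps$. Each $\bar\xi$ is sub-Gaussian with variance parameter at most $\sigma^2h^{2\beta}/(C_0p)$, which gives the claim for large $C_0$. \hfill$\square$

\medskip
We may generate in advance the noise of every measurement that an algorithm could make. Let $b^*(v)$ be the smallest $\mu_i(v)$ among the cells measured in the pilot. Let $\mathcal E$ be the event that all precise measurements have $\zeta\le1$ and that
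\begin{equation}\label{eq:pilot}
|\{i:\mu_i(v)<b^*(v)\}|<g\quad\text{for all }v\in V.
\end{equation}
There are at most $2N$ potential precise measurements. If \eqref{eq:pilot} fails for $v$, the pilot misses the $g$ best cells for $v$. Hence
\[
\PP(\mathcal E^c)\le4Ne^{-q}+T^m(1-g/N)^{N/q}\le1/T.
\]
On $\mathcal E$ we have $|b-b^*|\le2\eps$. The regret is bounded and $\kappa<1$, so events of probability $O(1/T)$ contribute $O(\eps)$ to its expectation. Below, $v\in V$ is fixed, $i^*$ minimizes $\mu_i(v)$, and $\mu^*=\mu_{i^*}(v)$.

\medskip
{\it Proof of Theorem \ref{th:up}.}
Algorithm 1 has total size at most $CpN$, so \eqref{eq:eps} holds with $\lambda=\log\log T$. Let $\zeta_i$ belong to the measurement of size $p$ of $Q_i$ in Step 1, and let $\mathcal B=\{i:\zeta_i>1\}$. Cells belong to $\mathcal B$ independently, with probability at most $1/(8q)$. By Hoeffding's inequality, $|\mathcal B|\le N/(2q)$ with probability at least $1-1/T$. We work on this event intersected with $\mathcal E$.

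For any $v'\in V$ and $i\in\mathcal C(v')\setminus\mathcal B$, we have $\mu_i(v')<b(v')-2\eps\le b^*(v')$. Thus $|\mathcal C(v')\setminus\mathcal B|<g$ by \eqref{eq:pilot}. At each iteration of Step 2, at least half of the new cells therefore lie in $\mathcal B$. Hence $|U|\le2|\mathcal B|\le N/q$, and the algorithm does not give up.

Let $Z$ be the maximum of $1$ and the variables $\zeta$ of the Step 3 measurements of $\mathcal C(v)\setminus U$. There are at most $2g$ of these, and their noise is independent of Steps 1 and 2. By Jensen's inequality, $\E Z^2\le1+p^{-1}\log(4g)\le C$. If $i^*\in\mathcal C(v)$, the final list contains a value at most $\mu^*+\eps(1+Z)$. Otherwise it contains $b(v)\le\mu^*+\eps(5+\zeta_{i^*})$. In both cases $r_f(v)\le\eps(6+\zeta_{i^*}+2Z)$, and this bound has expectation at most $C\eps$.

For the second assertion, measure every cell with size $q$ and select from all cells. With probability at least $1-1/T$, we have $r_f(v)\le4\eps$ for all $v\in\B_m$. Now use \eqref{eq:eps} with $\lambda=\log T$. \hfill$\square$

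\medskip
{\it Proof of Proposition \ref{prop:alg}.}
We use the exchangeability argument of the sampling lemma \cite{Clarkson,GW}. Let $O_l$ be the set of cells $i$ for which some $v\in V$ satisfies condition (b) of Definition \ref{def:exp}, and satisfies the inequality in (a) for every $j$ in the $l$-th pilot group. Add one more uniform draw to this group. The draws that have this property relative to all the other draws are distinct cells and form an exposed family. By exchangeability,
\[
\frac{\E|O_l|}{N}\le\frac{N/(2q^3)}{N/q^2}=\frac1{2q}.
\]
By Markov's inequality and independence, some $|O_l|$ is at most $N/q$, with probability at least $1-2^{-q}\ge1-1/T$. On $\mathcal E$, the set
\[
O=\{i:\mu_i(v')<b^*(v')-\eps\text{ for some }v'\in V\}
\]
is contained in every $O_l$, by \eqref{eq:pilot}. Each cell costs at most $4q$ in Step 2, so the cells of $O$ cost at most $4N$.

Let $\zeta_{i,r}$ belong to the measurement of size $2^r$ of $Q_i$. On $\mathcal E$, a cell $i\notin O$ is discarded as soon as $\zeta_{i,r}\le1$. Its cost is at most
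\[
W_i=1+\sum_{r:\,2^r<q}2^{r+1}\mathbf I\{\zeta_{i,r}>1\}.
\]
The $W_i$ are independent and bounded by $4q$, and $\E W_i\le1+4\sum_{r\ge0}2^re^{-2^r}<4$. By Hoeffding's inequality, $\sum_iW_i\le5N$ with probability at least $1-1/T$. On all these events the algorithm does not give up.

If $i^*$ survives, the final list contains a value at most $\mu^*+2\eps$. Otherwise it contains $b(v)\le\mu^*+\eps(6+\max_r\zeta_{i^*,r})$. All measurements in the list are precise, so $r_f(v)\le\eps(8+\sum_r\zeta_{i^*,r})$. Finally, $\E\zeta_{i^*,r}\le2^{-r/2}$. \hfill$\square$

\section{Proof of Proposition \ref{prop:geo} (exposed families)}

We use a standard volume estimate. Let $\X$ be a $1$-separated subset of a cube of side $H$, let $K$ be a convex subset of this cube, and let $1\le t\le H$. Then
\begin{equation}\label{eq:shell}
|\{x\in\X:\operatorname{dist}(x,\partial K)\le t\}|\le C_d\,tH^{d-1}.
\end{equation}
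In the next lemma, $d\ge1$, $m\ge0$ and $s>0$ are free parameters.

\begin{Lemma}\label{lem:key}
Let $\mathcal A$ be either the space of constant functions on $\R^d$, or the space of affine functions. In the second case assume $s<2$. There is $a_m=a_m(d,s)$ with the following property. Let $\Theta\ge2$, and let $\X$ be a $1$-separated subset of a cube of side $M\ge1$, with $|\X|\ge M^d/\Theta$. Let $F:\X\to\R^m$ satisfy:
\begin{enumerate}
\item[(a)] for every subcube $B$ of side $H\ge1$, $F$ is uniformly within $H^s$ of an element of $\mathcal A^m$ on $\X\cap B$;
\item[(b)] for every $x\in\X$ there are $v_x\in\B_m$ and $l_x\in\mathcal A$ such that $\varphi_x=v_x\cdot F+l_x$ satisfies $\varphi_x(y)\ge\varphi_x(x)+1/\Theta$ for all $y\in\X\setminus\{x\}$.
\end{enumerate}
Then $M\le\Theta^{a_m}$.
\end{Lemma}

\begin{proof}
Write $A\preceq A'$ if $A\le\Theta^CA'$ with $C=C(m,d,s)$. We argue by induction on $m$. If $m=0$, every point of $\X$ is a vertex of its convex hull, and \eqref{eq:shell} gives $M\preceq1$. For $m\ge1$, the induction hypothesis has the following consequence.

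\smallskip
(E) \emph{Let $\X'\subset\X$ lie in a subcube of side $H\ge1$, with $|\X'|\ge H^d/\Theta'$ and $\Theta'\ge2\Theta$. Let $e$ be a unit vector. Suppose that for each $x\in\X'$ the function $(v_x\cdot e)(e\cdot F)$ is within $1/(4\Theta)$ of an element of $\mathcal A$ on $\X'$. Then $H\le(\Theta')^{a_{m-1}}$.}
\smallskip

Indeed, project $F$ and $v_x$ on $e^\perp$ and add that element of $\mathcal A$ to $l_x$. Condition (a) is preserved, and (b) holds with margin $1/(2\Theta)$.

\smallskip
{\it Step 1: a common direction.}
Fix $H_1\preceq1$ with $H_1>(4\Theta)^{a_{m-1}}+4C_d\Theta$. We may assume $M\ge H_1$. Partition the cube into equal subcubes of side $H\in[H_1,2H_1]$. A fraction $\succeq1$ of them contain at least $H^d/(2\Theta)$ points. Let $B$ be one of these. Call $x\in\X\cap B$ deep if the unit ball around $x$ lies in $\operatorname{conv}(\X\cap B)$. By \eqref{eq:shell}, there are at least $H^d/(4\Theta)$ deep points.

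Let $x$ be deep. On $\X\cap B$, the function $\varphi_x$ is within $H^s$ of an affine function. By (b), this affine function is at least its value at $x$ minus $2H^s$ on the convex hull. Its gradient therefore has norm at most $2H^s$. Hence the oscillation of $\varphi_x$ on $\X\cap B$ is $\preceq1$.

Put $\theta=1/(4\Theta H^s)$. By (a), (E) and the choice of $H_1$, for every unit vector $e$ some deep point has $|v_x\cdot e|>\theta$. We can thus choose deep points $x_1,\dots,x_m$ such that each $v_{x_j}$ is at distance at least $\theta$ from the span of the previous ones. The parallelepiped
\[
\Pi_B=\Big\{\sum_jt_jv_{x_j}:0\le t_j\le1\Big\}
\]
has volume at least $\theta^m$ and lies in the ball of radius $m$. Remove the centered ball of volume $\theta^m/2$ and average over $B$. We obtain a vector $\bar v$, with $|\bar v|\succeq1$, that belongs to $\Pi_B$ for a fraction $\succeq1$ of all subcubes.

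Choose one point of $\X$ in each such subcube. This gives a set $Z$ with $|Z|\succeq M^d$. Put $e=\bar v/|\bar v|$ and $\phi=e\cdot F$. For $z\in Z\cap B$, write $\bar v=\sum_jt_jv_{x_j}$. The function $|\bar v|^{-1}\sum_jt_j\varphi_{x_j}$ differs from $\phi$ by an element of $\mathcal A$. By (b) and the oscillation bound, there are vectors $w_z$ and a number $1\le E\preceq1$ such that
\begin{equation}\label{eq:sub}
\phi(y)\ge\phi(z)+w_z\cdot(y-z)-E\qquad(y,z\in Z).
\end{equation}

If $\mathcal A$ consists of constants, then $w_z=0$. In the affine case, subtract an affine function from $\phi$ so that $|\phi|\le M^s$, and shift the $w_z$ accordingly. By \eqref{eq:shell}, unless $M\preceq1$, there is $\rho\succeq1$ such that at least half of the points of $Z$ are centers of balls of radius $\rho M$ contained in $\operatorname{conv}Z$. For these points, \eqref{eq:sub} gives $\rho M|w_z|\le2M^s+E$. We keep only these points, so that $|w_z|\preceq M^{s-1}$.

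\smallskip
{\it Step 2: elimination of this direction.}
We use Minty's parametrization of monotone relations \cite{Minty}. Let $H_2\ge1$ and $\tau=H_2^2/E$, and suppose that
\begin{equation}\label{eq:supp}
M\ge3H_2,\qquad M\ge\tau\max_z|w_z|.
\end{equation}
The points $z+\tau w_z$ lie in a cube of side $3M$. So there is $Z'\subset Z$, with $|Z'|\succeq H_2^d$, on which they form a set of diameter at most $H_2$. By \eqref{eq:sub}, $(w_y-w_z)\cdot(y-z)\ge-2E$. Therefore
\[
|y-z|^2+\tau^2|w_y-w_z|^2\le H_2^2+4\tau E=5H_2^2\qquad(y,z\in Z').
\]
Thus $Z'$ lies in a subcube of side $3H_2$, and $|w_y-w_z|\,|y-z|\le3E$ on $Z'$. Fix $z\in Z'$. Using \eqref{eq:sub} in both directions, we get
\[
-E\le\phi(y)-\phi(z)-w_z\cdot(y-z)\le4E\qquad(y\in Z').
\]
Split this range into intervals of length $1/(4\Theta)$. We find $\X'\subset Z'$, with $|\X'|\succeq H_2^d$, on which $e\cdot F$ is within $1/(4\Theta)$ of an element of $\mathcal A$. By (E), $H_2\le\Theta^{C'}$, where $C'$ does not depend on $H_2$.

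Consequently, \eqref{eq:supp} fails for $H_2=2\Theta^{C'}$. Either $M<3H_2$, or we are in the affine case and $M\preceq M^{s-1}$ with $s<2$. Both alternatives give $M\preceq1$.
\end{proof}

\paragraph{Rescaling, and the case $s<2$.}
We return to the parameters of the paper. Put $M=1/h$ and $G(x)=G_f(hx)/(C_1Lh^s)$ on $[0,M]^d$. Let $P_x$ be the Taylor polynomial of $G$ at $x$, of degree $\ell-k$. We choose $C_1$ so that $|G(y)-P_x(y)|\le\|y-x\|_\infty^s$.

Suppose that an exposed family has more than $M^d/(2q^3)$ cells. In each of them, take a minimizer of the corresponding objective. After rescaling we get a set $\X$ and vectors $v_x\in\B_m$ such that
\begin{equation}\label{eq:margin}
v_x\cdot G(y)\ge v_x\cdot G(x)+c_1\quad\text{if }x\in\X,\ y\in[0,M]^d,\ \operatorname{dist}(y,\X\setminus\{x\})\le1.
\end{equation}
In particular, $\X$ is $1$-separated and $v_x\ne0$. If $s<2$, the $P_x$ are affine. Lemma \ref{lem:key} then gives $M\le(2q^3)^{a_m}$, which contradicts \eqref{eq:eps}.

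\paragraph{The case $k=1$, $s\ge2$.}Here $m=d$. Suppose that such sets $\X$ exist along a sequence $T\to\infty$. All $o(1)$ terms refer to this sequence and are uniform over the points. We call a set \emph{dense} in a cube or ball of size $H$ in $\R^n$ if it has at least $M^{-o(1)}H^n$ points there. We shall follow approximate level sets of $G$ and apply Lemma \ref{lem:key} along them. The reduction to polynomials is in the spirit of \cite{Yomdin}. Taylor's formula gives $\|DG(y)-DP_x(y)\|\le C|y-x|^{s-1}$. It also shows that, for $|x-y|\le H$ and $H\ge1$, the polynomial $P_x-P_y$ and all its derivatives are $O(H^s)$ on complex balls of radius $O(H)$ around $y$.

\smallskip
{\it Step 1: nearby critical points.}
Discard the $O(gM^{d-1})$ points within $Cg$ of the boundary. Suppose that $v_x\cdot G$ has no critical point within distance $\rho\le Cg$ of $x$. Then each sphere of center $x$ and radius at most $\rho$ contains a point with a strictly smaller value. These points meet at least $c\rho$ cells. By Definition \ref{def:exp}(b), for large $C$ the matrix $DG$ is therefore singular somewhere within $Cg$ of each remaining point.

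\smallskip
{\it Step 2: the numerical rank.}
Let $\sigma_1\ge\dots\ge\sigma_d$ denote singular values, and set
\[
\bar\sigma_j(x)=\max\Big(1,\sup_{|y-x|\le1}\sigma_j(DG(y))\Big)\le CM^s.
\]
Sort the points by the dyadic sizes of these numbers, keep the largest class, and pass to a subsequence. Then $\X$ is still dense, and $\bar\sigma_j=M^{\eta_j+o(1)}$ on $\X$. Let $r$ be the number of positive $\eta_j$. Put $\eta=\min(1,\eta_r)$, or $\eta=1$ if $r=0$, and define
\[
M_0=M^{\eta/(4s)},\qquad M_1=M_0^{1/2},\qquad M_2=M_1^{1/(4s)}.
\]

Restrict to a subcube $B$ of side comparable to $M_0$ in which $\X$ is dense. Let $P$ be the Taylor polynomial at a point of $B$. The Brudnyi--Ganzburg inequality \cite{BG} states that
\[
\sup_B|\omega|\le(4d\operatorname{vol}B/\operatorname{vol}A)^n\sup_A|\omega|
\]
for every real polynomial $\omega$ of degree at most $n$ and every $A\subset B$ of positive measure. By equivalence of norms, we also have $|\nabla\omega|\le C\sup_B|\omega|/M_0$ in the complex $M_0$-neighborhood of $B$. For $\omega\ne0$ and $t\ge1/M_0$, it follows that at most $Ct^{1/n}M_0^d$ points of $\X$ satisfy $|\omega|\le t\sup_B|\omega|$.

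Choose $t=M^{-o(1)}$ so that this discards at most half of the points, for all nonzero minors $\omega$ of $DP$ together. The remaining points are dense in some ball of radius $M_2$ centered at one of them. Move this center to $0$ and keep only the points in this ball. On the complex ball $\Omega=\{|y|<M_1\}$, every minor satisfies $\omega(y)=(1+o(1))\omega(0)$.

The product $\sigma_1\cdots\sigma_j$ is comparable to the largest modulus of a $j\times j$ minor. So each singular value of $DP$ is constant on $\Omega$ up to bounded factors. At real points, $\|DG-DP\|\le CM^{\eta/4}$. If $r\ge1$, this gives $\sigma_r(DP)\ge M^{\eta-o(1)}$ on $\Omega$. Since $g=o(M_1)$, Step 1 implies $r<d$.

Permute coordinates so that the leading $r\times r$ minor of $DP(0)$ is the largest in modulus. Primes will denote the splitting $\R^d=\R^r\times\R^{d-r}$, as in $y=(y',y'')$ and $P=(P',P'')$. The first block is empty if $r=0$. Equip complex polynomial maps of degree at most $\ell-k$ with the Euclidean norm of their coefficients. If $\|\tilde P-P_0\|\le M_1$, then $\tilde P-P_0$ and $D\tilde P-DP$ are $O(M^{\eta/4})$ on $\Omega$. For $y\in\Omega$, the blocks of $J=D\tilde P(y)$ then satisfy
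\begin{equation}\label{eq:blocks}
\|J_{11}^{-1}\|\le M^{-\eta/2},\qquad\|J_{21}J_{11}^{-1}\|\le C,\qquad
J_{11}^{-1}J_{12}=\Gamma+O(M^{-\eta/4}+|y|/M_1),
\end{equation}
where $\Gamma$ is a fixed real matrix with $\|\Gamma\|\le C$. Also, $\det J_{11}$ is constant up to a factor $1+o(1)$. For $P$ itself, these facts follow from Cramer's rule and the Schwarz lemma, with the stronger bound $\|J_{11}^{-1}\|\le M^{-\eta+o(1)}$. For $\tilde P$ they follow by perturbation.

\smallskip
{\it Step 3: level sets.}
Let $\mathcal D$ be the complex ball of pairs $(y'',\tilde P)$ with center $(0,P_0)$ and radius $c_2M_1$. For $y\in\X$, the pair $(y'',P_y)$ is within $CM_2^s=CM_1^{1/4}$ of the center. Fix $x\in\X$ and solve
\[
\tilde P'(\xi,y'')=G'(x)
\]
for $\xi$, starting from $\xi=x'$ at $(x'',P_x)$. Along a segment in $\mathcal D$,
\[
\dot\xi=-J_{11}^{-1}J_{12}\,\dot y''-J_{11}^{-1}\dot{\tilde P}{}'(\xi,y''),
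\]
and the last term is $O(M^{-\eta/4})$. If $c_2$ is small, $(\xi,y'')$ stays in $\Omega/2$. Solving this differential equation along segments from the starting point defines a holomorphic function $\xi_x$ on $\mathcal D$, which is real at real arguments. By \eqref{eq:blocks},
\begin{equation}\label{eq:straight}
\xi_x(y'',\tilde P)+\Gamma y''=x'+\Gamma x''+o(1)\qquad\text{if }|y''|\le M_2.
\end{equation}

Fix $0<\delta\le1/2$ with $(2\delta)^s\le c_1/2$. Keep a largest subset of $\X$ on which $x'+\Gamma x''$ varies by at most $\delta$. It has at least $M^{-o(1)}M_2^{d-r}$ points. On this subset, $|y-z|\le C|y''-z''|$. Hence its projection to $\R^{d-r}$ is $c$-separated, and is dense in a ball of radius $M_2$.

\smallskip
{\it Step 4: a matrix of bounded rank.}
For $x,y\in\X$, define
\[
\Psi_x(y'',\tilde P)=v_x\cdot\tilde P(\xi_x(y'',\tilde P),y''),\qquad K(x,y)=\Psi_x(y'',P_y).
\]
We have $K(x,x)=v_x\cdot G(x)$. By \eqref{eq:straight}, $K(x,y)$ evaluates $P_y$ within $2\delta$ of $y$. So \eqref{eq:margin} gives
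\begin{equation}\label{eq:K1}
K(x,y)\ge K(x,x)+c_1/2\qquad(y\ne x).
\end{equation}
We claim that also
\begin{equation}\label{eq:K2}
|K(x,y)-K(x,z)|\le M^{o(1)}|y-z|^C\qquad(x,y,z\in\X).
\end{equation}

Let $H=|y-z|\ge1$, and move along the segment from $(y'',P_y)$ to $(z'',P_z)$. By \eqref{eq:straight}, the evaluation point stays within $CH$ of $y$. The first $r$ components of the value of $\tilde P$ are constant. The derivative of the other components is
\[
(P_z-P_y)''-J_{21}J_{11}^{-1}(P_z-P_y)'+S(z''-y''),\qquad S=J_{22}-J_{21}J_{11}^{-1}J_{12}.
\]
The first two terms are $O(H^s)$. By \eqref{eq:blocks}, the derivative of $S$ with respect to $J$ is bounded. Replacing $\tilde P$ by $P_y$ thus changes $S$ by $O(H^s)$.

Block elimination shows that the singular values of $J$ are comparable to those of $\operatorname{diag}(J_{11},S)$. On the real unit ball around $y$, we have $\sigma_{r+1}(DP_y)\le M^{o(1)}$, whereas $\sigma_r(J_{11})\ge M^{\eta/2}$ if $r\ge1$. So $\|S\|\le M^{o(1)}$ there, for $\tilde P=P_y$. The entries of $(\det J_{11})S$ are polynomials of bounded degree, and $\det J_{11}$ is nearly constant. Hence $\|S\|\le M^{o(1)}H^C$ within $CH$ of $y$. This proves \eqref{eq:K2}.

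Finally, $|\Psi_x|\le M^C$ on $\mathcal D$, and $K$ only uses arguments at relative distance $O(M_1^{-3/4})$ from the center. By Cauchy's estimates, replacing each $\Psi_x$ by its Taylor polynomial at the center changes $K$ by $o(1)$. The degree needed may depend on $\eta$, but not on $T$. The resulting matrix has bounded rank, and satisfies \eqref{eq:K2} and \eqref{eq:K1} with margin $c_1/4$.

Choose among its rows a basis of maximal volume. Every row is a combination of these with coefficients in $[-1,1]$. Let $F$ consist of the basis rows, viewed as functions of $y''$ and divided by a suitable factor $M^{o(1)}$. After a constant dilation, Lemma \ref{lem:key} applies in dimension $d-r\ge1$, with $\mathcal A$ the constants and $\Theta=M^{o(1)}$. It gives $M_2\le M^{o(1)}$, a contradiction. \hfill$\square$

\section{Proof of the lower bound (Theorem \ref{th:low})}

Put $h=(\lambda/T)^{1/(2\beta+d)}$, with $\lambda$ chosen separately in each part. In this appendix, cells are disjoint open cubes $Q_i\subset[0,1]^d$ of side $h$, with centers $x_i$. Fix $u\in C_c^\infty((-1/2,1/2)^d)$ equal to $-y_1^k/k!$ near $0$. For a small constant $\delta$, set
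\[
u_i(x)=\delta h^\beta u((x-x_i)/h),\qquad\Delta=\delta h^s.
\]
Every sum of distinct bumps $u_i$ then lies in $\Sigma(\beta,L/2)$. All operators $P=\sum_{\|\alpha\|_1=k}v_\alpha D^\alpha$ used as objectives have $|v|\le C$, and have coefficient $1$ on $\partial_1^k$. Thus
\begin{equation}\label{eq:bump}
Pu_i(x_i)=-\Delta,\qquad|Pu_i|\le C\Delta.
\end{equation}
Normalizing $v$ changes the regret by a bounded factor, and we write $\hat z(P)$ for the corresponding output.

Let $\I_i=\sigma^{-2}\sum_tu_i(X_t)^2$. Since the supports are disjoint, every realization satisfies
\begin{equation}\label{eq:info}
\sum_i\I_i\le CTh^{2\beta}=C\lambda h^{-d}.
\end{equation}
For any $f$, the likelihood ratio of $f+u_i$ against $f$ is $\LL_i=e^{W_i-\I_i/2}$, where $W_i=\sigma^{-2}\sum_tu_i(X_t)(Y_t-f(X_t))$. Successive conditioning gives $\E_fe^{\theta W_i-\theta^2\I_i/2}=1$ for every real $\theta$. Taking $\theta=2$ and $\theta=-1$, we obtain
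\begin{equation}\label{eq:lr}
\E_f[\LL_i^2\,\mathbf I\{\I_i\le\Lambda\}]\le e^\Lambda,\qquad
\E_f[\LL_i^{-1}\,\mathbf I\{\I_i\le\Lambda\}]\le e^\Lambda.
\end{equation}

\paragraph{Proof of (i).}
Take $P=\partial_1^k$, at least $ch^{-d}$ cells, and $f=u_i$ with $i$ uniform. The regret is at least $\Delta$ if $\hat z\notin Q_i$. By Pinsker's inequality,
\[
\PP_{u_i}(\hat z\in Q_i)\le\PP_0(\hat z\in Q_i)+\tfrac12(\E_0\I_i)^{1/2}.
\]
By \eqref{eq:info}, the average over $i$ is at most $Ch^d+C\sqrt\lambda$. Take for $\lambda$ a small constant.

\paragraph{Proof of (ii): construction of the functions.}
Choose a map $\pi$ of $\{1,\dots,d\}$ and three multi-indices of order $k$ as follows.
\[
\begin{array}{l|c|c|c|c}
&(\pi(1),\pi(2),\dots)&\gamma_1&\gamma_2&\gamma_3\\\hline
d\ge3,\ k\ge3&(3,3,1,\dots,1)&e_1+(k-1)e_2&e_2+(k-1)e_3&e_1+e_2+(k-2)e_3\\
d\ge5,\ k=2&(4,4,4,5,1,\dots,1)&e_2+e_3&e_2+e_5&e_3+e_5\\
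d=2,\ k\ge7&(2,1)&(2,k-2)&(4,k-4)&(5,k-5)
\end{array}
\]
The table covers all the pairs in the statement. For $\tau\in[0,1]$, let
\[
p_\tau(y)=\sum_{i=1}^d\frac{y_i^ky_{\pi(i)}}{k!}+\tau\frac{y^{\gamma_1+e_1}}{(\gamma_1+e_1)!}+\tau\frac{y^{\gamma_2}}{\gamma_2!}+\tau^2\frac{y^{\gamma_3}}{\gamma_3!}.
\]
In each case, no monomial of degree $k$ divides two of these $d+3$ monomials. So the operators $E_i=\partial_i^{k-1}\partial_{\pi(i)}$ and $D^{\gamma_j}$ are mixed derivatives, and
\[
\partial_i^kp_\tau=y_{\pi(i)},\quad E_ip_\tau=y_i,\quad D^{\gamma_1}p_\tau=\tau y_1,\quad D^{\gamma_2}p_\tau=\tau,\quad D^{\gamma_3}p_\tau=\tau^2.
\]

Take a smooth $1$-periodic function that equals $t^2$ for $|t|\le1/4$ and is at least $1/16$ for $1/4\le|t|\le1/2$. Subtract its mean $c_0$, and let $\psi$ be a periodic $k$-fold antiderivative of the result. Let $\chi\in C_c^\infty((-1/2,1/2)^d)$ equal $1$ on $[-1/4,1/4]^d$. For a small constant $\rho$, and for $\|a\|_\infty\le\rho$ and $|b|\le\rho$, define
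\begin{align*}
F_\tau(y)&=\sum_i\psi(y_i)+\rho\chi(y)p_\tau(y),\\
P_{a,b}&=\sum_i(\partial_i^k-E_{\pi(i)})+\rho^{-1}\Big(-2\sum_ia_iE_i-2bD^{\gamma_1}+2a_1bD^{\gamma_2}+b^2D^{\gamma_3}\Big).
\end{align*}
The coefficients of $P_{a,b}$ are bounded independently of $\rho\le1$. Mixed derivatives annihilate $\sum_i\psi(y_i)$. On $[-1/4,1/4]^d$ we therefore have
\[
P_{a,b}F_\tau(y)=|y-a-b\tau e_1|^2-|a|^2-dc_0.
\]
On the rest of $[-1/2,1/2]^d$, we have $P_{a,b}F_\tau\ge1/16-C\rho-dc_0\ge1/32-dc_0$.

Put $1/w=\lceil(\log T)^{1/(2d)}\rceil$. Divide $[0,1]^d$ into $n=w^{-d}$ cubic blocks with centers $o_1,\dots,o_n$. On block $j$, set
\[
f_0(x)=c\,w^\beta F_{j/n}((x-o_j)/w).
\]
This function is smooth across the blocks, and lies in $\Sigma(\beta,L/2)$ for small $c$. The objective $P_{a,b}f_0$ attains its minimum $\mu_0$ at each of the $n$ points $x_j^*=o_j+w(a+bje_1/n)$. On block $j$,
\begin{equation}\label{eq:wells}
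P_{a,b}f_0(x)\ge\mu_0+c\,w^{s-2}|x-x_j^*|^2.
\end{equation}

Let $K$ be the integer part of $\rho w/(2h)$, and let $D=4^n$. Note that $nD=o(K)$. The cells are indexed by $(j,z)$, with $1\le j\le n$, $z\in\mathbb Z^d$ and $\|z\|_\infty\le2K$, and have centers $o_j+hz$. Call a cell inner if $\|z\|_\infty\le K$. There are $N_0=n(2K+1)^d\ge ch^{-d}$ inner cells. A \emph{line} is a set
\[
S=\{(j,z+tje_1):1\le j\le n\},\qquad z\in\mathbb Z^d,\quad t\in\{1,\dots,D\},
\]
that contains an inner cell. There are at most $D(2K+2nD+1)^d\le2DN_0/n$ lines. Each inner cell lies on exactly $D$ lines, and these are otherwise disjoint. To $S$ we attach the operator $P_S=P_{a,b}$ with $a=hz/w$ and $b=nth/w$. The minimizers of $P_Sf_0$ are the centers of the cells of $S$.

Draw an inner cell $I$ uniformly, and then a line $S$ through $I$ uniformly. Set $\omega_I=1$ and $\omega_i=0$ on $S\setminus\{I\}$. Let the other $\omega_i$ be independent fair bits. The instance is $f=f_0+\sum_i\omega_iu_i$, with objective $P_S$.

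On a cell outside $S$, \eqref{eq:wells} gives $P_Sf_0-\mu_0\ge cw^{s-2}h^2\ge ch^s$, because $s\ge2$ and $w\ge h$. If $\delta$ is small, this outweighs the bump, by \eqref{eq:bump}. Hence $P_Sf\ge\mu_0$ outside $Q_I$, while $P_Sf(x_I)=\mu_0-\Delta$. It remains to prove that $\PP(\hat z(P_S)\in Q_I)\le1/2$.

\paragraph{Proof of (ii): the relevant cell is not found.}
Let $\PP'$ be the law under which $I$ is as above, $\omega_I=1$, and all other bits are independent and fair. The density of $(I,\omega)$ under $\PP$ with respect to $\PP'$ is
\[
\frac1D\sum_{S\ni I}2^{n-1}\,\mathbf I\{\omega=0\text{ on }S\setminus\{I\}\}.
\]
Under $\PP'$ and given $I$, the summands are independent with mean $1$. So the density has variance at most $2^{n-1}/D\le2^{-n}$.

The strategy does not know $S$, and the law of the data depends only on $\omega$. Hence the laws of $(I,\omega,\text{data})$ under $\PP$ and $\PP'$ are within $2^{-n/2}$ in total variation. Moreover, $\PP'$ is at most twice the law under which all bits are fair and $I$ is independent of $\omega$ and the data. By \eqref{eq:info} and Markov's inequality,
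\begin{equation}\label{eq:few}
\PP(\I_I>\Lambda)\le2^{-n/2}+C\lambda/\Lambda.
\end{equation}

Now fix $S$ and the bits outside $S$, and let $\bar f=f_0+\sum_{i\notin S}\omega_iu_i$. By \eqref{eq:lr} and two applications of the Cauchy--Schwarz inequality,
\[
\sum_{i\in S}\PP_{\bar f+u_i}(\hat z(P_S)\in Q_i,\ \I_i\le\Lambda)
\le\sum_{i\in S}\big(e^\Lambda\PP_{\bar f}(\hat z(P_S)\in Q_i)\big)^{1/2}\le(ne^\Lambda)^{1/2}.
\]
Every possible pair $(I,S)$ has probability $1/(N_0D)$. Averaging over the bits, summing over the lines and using \eqref{eq:few}, we obtain
\[
\PP(\hat z(P_S)\in Q_I)\le2^{-n/2}+C\lambda/\Lambda+2(e^\Lambda/n)^{1/2}.
\]
Take $\Lambda=\frac12\log n\ge\frac14\log\log T$, and $\lambda=c\log\log T$ with $c$ small. The right side is then at most $1/2$, and the Bayes regret is at least $c\Delta\asymp(\log\log T/T)^\kappa$.

\paragraph{Proof of (iii).}
Let $F$ be a smooth function on the cube with $\partial_1^{k-1}F=-x_2^2/(1+x_1)$, where $x_1,x_2$ now denote coordinates. Put $\varrho(x)=x_2/(1+x_1)$ and $P_a=\partial_1^k+a\,\partial_1^{k-1}\partial_2$. Then
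\[
P_aF=(\varrho-a)^2-a^2.
\]
Set $w=h^{\min(s,1)/4}$ and $f_0=\Delta F/(2w^2)$. Since $\Delta/w^2\to0$, we have $f_0\in\Sigma(\beta,L/2)$. Choose $C_2w$-separated numbers $a_1,\dots,a_J\in[1/8,3/8]$, with $J\asymp1/w$ and $C_2$ a large constant. In each region $\{|\varrho-a_j|\le w\}$, place a group of $n\asymp wh^{-d}$ cells.

Independently for each group, leave it empty with probability $1/2$, and otherwise add to $f_0$ one bump in a uniformly chosen cell of the group. Suppose that group $j$ has its bump in $Q_i$, and let $\mu_0=\min P_{a_j}f_0$. By \eqref{eq:bump}, $P_{a_j}f$ is at most $\mu_0-\Delta/2$ at the center of $Q_i$. For large $C_2$, it is at least $\mu_0$ outside $Q_i$. Say that group $j$ \emph{fails} if it has a bump and $\hat z(P_{a_j})$ is outside the cell of that bump. It suffices to show that some group fails with probability at least $c$.

Let $\LL_i$ be the likelihood ratio of $f_0+u_i$ against $f_0$, and let $\bar\LL_j$ be its average over group $j$. Since the supports are disjoint, the likelihood factorizes and the groups are independent under the posterior. The posterior probability that the bump of group $j$ is in $Q_i$ equals $\LL_i/(n(1+\bar\LL_j))$.

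Put $\Lambda=\frac14\log J$. Call a group \emph{uncertain} if $\bar\LL_j\le8$ and at least half of its cells have $\LL_i\ge e^{-2\Lambda}$. An uncertain group fails with posterior probability at least $e^{-2\Lambda}/36=1/(36\sqrt J)$.

For a cell of an empty group, $\LL_i$ is also the likelihood ratio of $f+u_i$ against the true $f$. It has mean $1$, and \eqref{eq:lr} gives $\PP_f(\LL_i<e^{-2\Lambda},\,\I_i\le\Lambda)\le e^{-\Lambda}$. By Markov's inequality and \eqref{eq:info}, the expected fraction of uncertain groups is at least
\[
\tfrac12-\tfrac1{16}-2(e^{-\Lambda}+C\lambda/\Lambda).
\]
This is at least $1/4$ if $\lambda=c\log T$ with $c$ small, because $\Lambda\asymp\log T$. With probability at least $1/7$, there are thus at least $J/8$ uncertain groups. On this event, the posterior probability that no group fails is at most $\exp(-\sqrt J/288)\to0$. Hence $R_T^{\rm all}\ge c\Delta\asymp(\log T/T)^\kappa$. \hfill$\square$

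\begin{thebibliography}{99}
\bibitem{ALT} A. Akhavan, S. Louati, A. B. Tsybakov. Gradient-free stochastic optimization of derivatives under strong convexity. arXiv:2607.07249, 2026.
\bibitem{BG} Yu. A. Brudnyi, M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izvestiya} 7, 1973.
\bibitem{Clarkson} K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM} 42, 1995.
\bibitem{Dudley} R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory} 10, 1974.
\bibitem{EMM} E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{J. Mach. Learn. Res.} 7, 2006.
\bibitem{GW} B. G\"artner, E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. \emph{Discrete Comput. Geom.} 25, 2001.
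\bibitem{Hadiji} H. Hadiji. Polynomial cost of adaptation for $\mathcal X$-armed bandits. \emph{NeurIPS}, 2019.
\bibitem{LWS} Y. Liu, Y. Wang, A. Singh. Smooth bandit optimization: generalization to H\"older space. \emph{AISTATS}, 2021.
\bibitem{Minty} G. J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.} 29, 1962.
\bibitem{PTPK} T. Paquier, A. B. Tsybakov, F. Portier, M. M. Kalan. Minimax optimality for sequential gradient-free minimization of smooth functions and their derivatives. arXiv:2609.18678, 2026.
\bibitem{WBS} Y. Wang, S. Balakrishnan, A. Singh. Optimization of smooth functions with noisy observations: local minimax rates. \emph{IEEE Trans. Inform. Theory} 65, 2019.
\bibitem{WBY} J. Wu, V. Braverman, L. F. Yang. Accommodating picky customers: regret bound and exploration complexity for multi-objective reinforcement learning. \emph{NeurIPS}, 2021.
\bibitem{Yomdin} Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.} 264, 1983.
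\bibitem{ZMS} X. Zhang, Y. Ma, A. Singla. Task-agnostic exploration in reinforcement learning. \emph{NeurIPS}, 2020.
\end{thebibliography}
\end{document}
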